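\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Variation in Borrowability Identifies\\ Phylogenetic Networks for Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warnow, Evans, Ringe, and Nakhleh introduced a model in which linguistic characters evolve on a genetic tree with bidirectional contact edges. Warnow, Evans, and Nakhleh later proved that the network is identifiable when its cycles are vertex-disjoint and have at least six vertices. Here we treat all triangle-free contact networks, with no bound on the level or on the number of contact edges. If all characters are equally borrowable and evolve at the same rate, we show that not even the genetic tree is generically identifiable. If the characters fall into sufficiently many classes with different borrowabilities and rates, we show that the whole unrooted network is. For generic parameters, it is the only network of its size or smaller that explains the data, and its edge lengths and borrowing probabilities are determined up to scale. The borrowabilities and rates need not be known. Neither does the class of any character, provided that the network has logarithmically many cherries. When the borrowabilities are known and the rates are equal, we recover the network in polynomially many arithmetic operations from the probabilities that two or three languages share a state.
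\end{abstract}

\section{Introduction}

Languages inherit words from their ancestors and borrow words from their neighbors. A standard way to record both processes is a genetic tree together with contact edges between languages that existed at the same time \cite{nrw}. Warnow, Evans, Ringe, and Nakhleh \cite{wern} gave a stochastic model of character evolution on these networks and proved that the tree is identifiable in the absence of borrowing. Whether the network is identifiable remained open. Warnow, Evans, and Nakhleh \cite{wen} proved that it is when the network is level-1 and all cycles have length at least six, and they asked about more complex networks.

Work on biological networks has met similar restrictions. Under models of sequence evolution, identifiability is known for level-1 networks \cite{grosslong,brits} and for classes of level-2 networks \cite{englander}. Allman et al.\ \cite{aabr} reach arbitrary level, using gene tree quartets, for a class of galled tree-child networks. Francis and Moulton \cite{fm} treat tree-child networks under a model with linked sites. In all of these classes the number of reticulations is at most linear in the number of leaves. A language family obeys no such bound, since the same few languages can be in contact again and again.

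There is an evident obstacle to removing the restrictions. The distribution of a character on $n$ languages is a point in a space of fixed dimension, while the number of parameters grows with each contact edge. We get past this by using a feature of the model of \cite{wern} that plays no part in \cite{wen}: the probability of borrowing is the product of a parameter of the contact edge and a parameter of the character, which we call its \emph{borrowability}. Borrowability varies greatly between meanings \cite{tadmor}.

The idea is as follows. The probability that a set of languages shares a state is a polynomial in the borrowability $\pi$. Suppose that the last event in the history was a contact of strength $\kappa$ between $a$ and $b$. At $\pi=1/\kappa$, which lies beyond the range of real characters, borrowing on this edge is certain, and so $a$ and $b$ look exactly like sisters. Our main technical result is the converse: for generic parameters, nothing else makes two non-sister languages look like sisters at a nonzero value of $\pi$. We can therefore find the last event, undo it, and repeat.

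We prove four theorems about triangle-free networks with $n$ leaves and $k$ contact edges.
\begin{enumerate}
\item With $k+1$ classes of characters of known borrowability and a common rate, the network and all its parameters are generically recovered in polynomially many arithmetic operations.
\item With $2n+4k-2$ classes, the network is generically identifiable even if each class has its own unknown borrowability and rate.
\item If the network has a logarithmic number of cherries, the classes need not be observed. The distribution of a single random character suffices.
\item With a common rate and any fixed set of borrowabilities, any two genetic trees can be confused on open sets of parameters. In particular, the theorem of \cite{wen} does not extend to general networks for homogeneous characters.
\end{enumerate}

Reducing a network from its leaves is familiar from the theory of orchard networks \cite{ess}, which are trees with one-way horizontal arcs \cite{orchard}. What is new here is a way to carry out such a reduction on character data. We credit other borrowed ideas where they are used.

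Section \ref{sec:found} defines the model. Section \ref{sec:construct} gives the algorithm, Section \ref{sec:unknown} treats unknown borrowabilities, and Section \ref{sec:negative} gives the negative result. Sections \ref{sec:practical} and \ref{sec:future} discuss limitations and open problems. The theorems are proved in the appendix.

\section{Mathematical Foundations}\label{sec:found}

\subsection{Basic terminology}

A \emph{tripod} is a tree with three leaves and one internal vertex. A \emph{contact network} is built from a tripod by a finite sequence of events of two kinds.
\begin{itemize}
\item A \emph{split} attaches two new pendant edges to a current leaf.
\item A \emph{contact} joins two current leaves by a \emph{contact edge}, and then attaches one new pendant edge to each of them. The old pendant edge at each endpoint is called its \emph{upper} edge.
\end{itemize}
The final leaves are labelled by the languages. The edges other than contact edges are \emph{tree edges}, and they form the \emph{genetic tree}. Two networks are equal if there is an isomorphism preserving leaf labels, contact edges and upper edges. Thus a network records the unrooted genetic tree, the pairs of branches that were in contact, and the order of the contacts along each branch.

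A \emph{cherry} is a pair of leaves with a common neighbor. A contact creates a triangle exactly when it is applied to a cherry. \textbf{Throughout, all networks are assumed to be triangle-free.} In particular, a network with a contact edge has at least four leaves. Take any rooted binary tree with contact edges between contemporaneous languages, list its events in order of time, and suppress the root. The result is a network in our sense, provided that it has no cycle of length two or three.

A contact is \emph{terminal} if both edges created below it end in leaves. Cherries and terminal contacts are the \emph{terminal events}. If $N$ has at least four leaves, any terminal event can be taken to be the last one in its construction. This is clear except for a cherry at the center of the initial tripod. In that case the first event is a split of the third leaf, and we may start the construction from that split instead. Hence removing a terminal event from $N$ leaves a contact network, which we denote by $N^-$.

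\subsection{Character evolution}

Each tree edge has a length $\ell>0$. Each contact edge $uv$ has a \emph{strength} $\kappa>0$ and a \emph{direction parameter} $\delta\in(0,1)$, and we put $\bar\delta=1-\delta$. A network with $n$ leaves and $k$ contact edges has $2n-3+2k$ tree edges, so its parameter vector $\theta=(\ell,\kappa,\delta)$ has $2n-3+4k$ coordinates.

A character has a borrowability $\pi>0$ and a rate $r>0$. We require $\pi\kappa<1$ on every contact edge, and call such values \emph{admissible}. The character is generated in three steps, with all choices independent.
\begin{enumerate}
\item On each contact edge $uv$, put $t=\pi\kappa$. With probability $\delta t$, $u$ borrows from $v$, and the upper edge of $u$ is deleted. With probability $\bar\delta t$, $v$ borrows from $u$, and the upper edge of $v$ is deleted. Otherwise the contact edge is deleted. What remains is a tree.
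\item Each remaining tree edge is \emph{intact} (has no change of state) with probability $x=e^{-r\ell}$. Remaining contact edges are intact. The components formed by the intact edges are the \emph{clusters}.
\item With probability $\eta>0$ a cluster receives a non-homoplastic state, which occurs nowhere else. Otherwise it receives a homoplastic state, drawn from a fixed distribution. The homoplastic states are known.
\end{enumerate}
This is a version of the model of \cite{wern,wen} in which the outcome of a change does not depend on the previous state, and the root state is drawn in the same way. On a tree with $\eta=1$ it is the random cluster model \cite{ms}. A \emph{class} is a collection of characters with the same $(\pi,r)$.

``Generic'' means outside a set of Lebesgue measure zero. Theorems \ref{thm:peel}--\ref{thm:hidden} also hold, with the same proofs, for the \emph{symmetric model}, in which all networks have $\delta=1/2$ on every contact edge.

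\subsection{Sharing probabilities}

For a nonempty set $S$ of leaves, let $[S]$ be the probability that $S$ lies in one cluster. We write $[ab]$, $[abc]$, $[aS]$ and so on, and $[a]=1$. The probability that the languages in $S$ share a non-homoplastic state is $\eta[S]$. Taking $|S|=1$ gives $\eta$, so $[S]$ is determined by the character distribution. It is a polynomial in $\pi$ of degree at most $k$.

Suppose that the last event of $N$ ends in the leaves $a$ and $b$. Let $x_a,x_b$ be the values of $x$ on their pendant edges, and let $G[\,\cdot\,]$ denote sharing probabilities in $N^-$. Let $S$ avoid $a$ and $b$, so that $[S]=G[S]$. If the event is a split of the leaf $w$, then
\begin{equation}\label{eq:split}
[aS]=x_aG[wS],\qquad [bS]=x_bG[wS],\qquad [abS]=x_ax_bG[wS].
\end{equation}
If it is a contact in which $a$ borrows with probability $\delta t$, then
\begin{equation}\label{eq:contact}
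\begin{aligned}
{}[aS]&=x_a\bigl((1-\delta t)G[aS]+\delta t\,G[bS]\bigr),\\
[bS]&=x_b\bigl(\bar\delta t\,G[aS]+(1-\bar\delta t)G[bS]\bigr),\\
[abS]&=x_ax_b\bigl((1-t)G[abS]+\bar\delta t\,G[aS]+\delta t\,G[bS]\bigr).
\end{aligned}
\end{equation}
Here $S$ may be empty only in the formulas for $[abS]$. The first two lines of \eqref{eq:contact} have determinant $x_ax_b(1-t)$. So, once the parameters of the event are known, both systems can be solved for the polynomials $G[\,\cdot\,]$. Solving for the sets of size two and three uses only sets of size two and three.

\section{Constructing the unrooted network}\label{sec:construct}

\subsection{The {\em Cherry Test}}

Fix two leaves $a,b$. For leaves $c,d\notin\{a,b\}$, possibly equal, put
\[
R_{cd}=[abc][abd]-[ab][ac][bd].
\]
The diagonal entry $R_{cc}$ is the three-leaf invariant used in \cite{englander,brits} to distinguish trees from networks. We say that $\{a,b\}$ \emph{passes the Cherry Test} at $\pi\in\mathbb C$ if, at that value, $[ab]\neq0$ and every $R_{cd}$ is zero.

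\begin{lemma}\label{lem:pass}
A cherry passes at every $\pi$. The two leaves below a terminal contact of strength $\kappa$ pass at $\pi=1/\kappa$. At these values, $[abc]=x_a[bc]=x_b[ac]$ for every other leaf $c$.
\end{lemma}
\begin{proof}
For a cherry, substitute \eqref{eq:split} and note that $[ab]=x_ax_b$. At $t=1$, the system \eqref{eq:contact} takes the form \eqref{eq:split}, with $\bar\delta G[aS]+\delta G[bS]$ in place of $G[wS]$.
\end{proof}

In the appendix we prove that, for generic parameters, no other pair passes at any $\pi\ne0$, and a terminal contact passes at no other nonzero value.

\subsection{{\em Peel-Network}}

The input is the list of polynomials $[S]$ with $|S|\in\{2,3\}$. While there are at least four leaves, do the following.
\begin{itemize}
\item \emph{Find a terminal event.} If some pair $\{a,b\}$ has all $R_{cd}$ identically zero, record a cherry and put $\pi^*=0$. Otherwise find a pair $\{a,b\}$ that passes at some $\pi^*\neq0$, and record a contact of strength $1/\pi^*$.
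\item \emph{Find its parameters.} Choose another leaf $c$, and evaluate $x_a=[abc]/[bc]$ and $x_b=[abc]/[ac]$ at $\pi^*$. For a contact, choose $\delta$ so that the leading coefficients of $[ac]/x_a$ and $[bc]/x_b$ are in the ratio $\delta:-\bar\delta$.
\item \emph{Undo it.} Solve \eqref{eq:split} or \eqref{eq:contact}, and continue with the polynomials $G[\,\cdot\,]$.
\end{itemize}
When three leaves remain, compute the edges of the tripod from $x_a=[abc]/[bc]$ and its analogues. Apply the recorded events to the tripod in reverse order, and return the result.

\begin{theorem}\label{thm:peel}
Let $N$ be a contact network with $n$ leaves and $k\le K$ contact edges. Suppose there are $K+1$ classes of characters, with known distinct borrowabilities and rate $1$. For generic $\theta$, interpolation followed by {\em Peel-Network} recovers $N$ and $(x,\kappa,\delta)$ from the sharing probabilities of pairs and triples, using a number of arithmetic operations polynomial in $n$ and $K$. Furthermore, no other choice of a network with at most $k$ contact edges and of parameters on it gives the same probabilities.
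\end{theorem}

\section{Unknown borrowabilities and rates}\label{sec:unknown}

A linguist can sort characters into classes, by semantic field for example, much more easily than say how borrowable each class is. The classes will also evolve at different rates. When these quantities are unknown, we can multiply all lengths by one constant and all strengths by another, and compensate in the rates and borrowabilities. We call two parameter vectors on the same network \emph{equivalent} if they are related in this way. This is the only ambiguity.

\begin{theorem}\label{thm:unknown}
Let $N$ be a contact network with $n$ leaves and $k\ge1$ contact edges. Suppose there are $L\ge 2n+4k-2$ classes, and let $\theta$ and $(\pi_j,r_j)_{j\le L}$ be generic. If a network with at most $k$ contact edges, with any parameters and any borrowabilities and rates, gives the same sharing probabilities of pairs and triples in each class, then it equals $N$ and its parameters are equivalent to $\theta$. Furthermore, $N$ has a statistically consistent estimator.
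\end{theorem}

Next we hide the classes. The characters are now independent and identically distributed, and each one draws its unobserved pair $(\pi,r)$ from an unknown distribution with finitely many atoms.

\begin{theorem}\label{thm:hidden}
Let $N$ and $L$ be as in Theorem \ref{thm:unknown}, and suppose that $N$ has at least $2\lceil\log_2L\rceil+1$ cherries. Let $(\pi,r)$ have a distribution with $L$ atoms, and let $\theta$ and the atoms be generic. Then the distribution of one character determines $N$, and $\theta$ up to equivalence, among all networks with at most $k$ contact edges and all distributions with at most $L$ atoms.
\end{theorem}

Nothing is assumed about the part of the network above the cherries, and $k$ may be exponential in $n$.

\section{Homogeneous characters do not suffice}\label{sec:negative}

Counting dimensions shows that a fixed number of classes cannot determine the numerical parameters of every network. One might still hope that it determines the genetic tree. It does not.

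\begin{theorem}\label{thm:negative}
Fix $L\ge1$ classes with borrowabilities $\pi_1,\dots,\pi_L\in(0,1]$ and rate $1$. Let $T_0,T_1$ be unrooted binary trees on the same $n\ge4$ languages. There are contact networks $N_0,N_1$ with genetic trees $T_0,T_1$, and nonempty open sets $U_0,U_1$ of parameters on them, such that every point of either set gives the same character distributions in all $L$ classes as some point of the other.
\end{theorem}

Thus the number of classes in Theorem \ref{thm:peel} must grow with the number of contact edges.

\section{Practical considerations}\label{sec:practical}

Our theorems say what the character distribution determines. They give no bound on the number of characters needed. {\em Peel-Network} takes exact probabilities as input and extrapolates polynomials beyond the observed range, which will amplify sampling error. The consistent estimator in Theorem \ref{thm:unknown} searches over networks, and we do not claim that it is efficient. With real word lists, the natural use of these results is as a justification for fitting models in which borrowability varies, with a penalty on the number of contact edges.

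The level-1 theorem of \cite{wen} needs no variation between characters and uses only which patterns are possible. Our results rely on the product form of the borrowing probabilities, and so they do not supersede it in its own setting.

On the other hand, Theorems \ref{thm:peel} and \ref{thm:unknown} depend very little on knowing the homoplastic states. Suppose that the clusters draw their states independently from a distribution $(f_i)$ on at least three states, as in the Jukes--Cantor model, and put $s_j=\sum_if_i^j$. Two leaves agree with probability $s_2+(1-s_2)[ab]$. Three leaves agree with probability
\[
s_3+(s_2-s_3)\bigl([ab]+[ac]+[bc]\bigr)+(1-3s_2+2s_3)[abc].
\]
The last coefficient is the probability that three draws are distinct, so it is positive. The sharing probabilities are therefore still determined, and both theorems apply.

\section{Future Work}\label{sec:future}

The most useful next step would be a numerically stable form of {\em Peel-Network}, with bounds on the sample size. It would also be good to know whether ``generic'' can be removed, since our exceptional sets may contain the networks that obey an exact clock. We have not excluded that a generic network is imitated by a larger one at exceptional parameter values. Finally, we have not treated triangles, the position of the root, or homoplasy that depends on the previous state.

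\section*{Appendix}

We first find the common factors of the polynomials $R_{cd}$, and then prove Theorems 1--4.

\subsection*{The converse of Lemma \ref{lem:pass}}

Fix the direction parameters. Regard the $x$ of each tree edge and the $t_e$ of each contact edge $e$ as independent indeterminates over $\mathbb C$. Every $[S]$ is a nonzero polynomial, since it is positive when all $x\in(0,1)$ and all $t_e\in[0,1]$. For $|S|\geq2$, it is the product of the variables on the pendant edges of $S$ and a polynomial containing no pendant variable.

Call an irreducible polynomial \emph{essential} if it involves some $t_e$ and is not a scalar multiple of a single $t_e$. An essential polynomial divides no monomial, so we may ignore monomial factors when we test divisibility by it. We identify irreducible polynomials that differ by a scalar.

We use induction on the number of events. The following formulas describe the matrix $R=(R_{cd})$ of a pair $\{a,b\}$ that is not a cherry, according to the last event. Up to exchanging $a$ and $b$, which transposes $R$, there are four cases.

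\medskip\noindent
\textbf{(A) The last event involves neither $a$ nor $b$.}
Then $[ab]=G[ab]$, and the vectors $([abc])_c$, $([ac])_c$, $([bc])_c$ are obtained from those of $N^-$ by a single matrix $M$ of full column rank. So $R=MR^-M^{\mathsf T}$, where $R^-$ is the matrix of $\{a,b\}$ in $N^-$. The pair is not a cherry of $N^-$, and hence $N^-$ is not a tripod.

\medskip\noindent
\textbf{(B) It splits $w$ into $a$ and $c\ne b$.}
Let $y$ be the variable on the pendant edge of $w$ in $N^-$, and let $R^-$ be the matrix of $\{w,b\}$ in $N^-$. For $d,d'\notin\{a,b,c\}$,
\begin{equation}\label{eq:B}
\begin{aligned}
R_{cd}&=x_a^2x_c\,G[wb]\bigl(G[wbd]-G[bd]\bigr),\\
R_{dc}&=x_a^2x_c\,G[wb]\bigl(G[wbd]-G[wb]G[wd]\bigr),\qquad R_{dd'}=x_a^2R^-_{dd'}.
\end{aligned}
\end{equation}

\noindent
\textbf{(C) It is a contact between $a$ and $c\neq b$, with variable $t$.}
The variables $x_a,x_c$ contribute only monomial factors, and we set them to $1$. Put
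\[
\alpha=G[ab],\quad \beta=G[bc],\quad \gamma=G[ac],\quad \mu=G[abc],\quad \nu=\bar\delta\alpha+\delta\beta .
\]
Then
\begin{equation}\label{eq:C}
\begin{aligned}
{}[ab]&=\alpha+\delta t(\beta-\alpha), & [ac]&=t+(1-t)\gamma,\\
[bc]&=\beta-\bar\delta t(\beta-\alpha), & [abc]&=t\nu+(1-t)\mu .
\end{aligned}
\end{equation}
By \emph{weight} we mean total degree in the two variables on the upper edges of the last contact. The polynomials $\alpha$, $\beta$, $\beta-\alpha$ and $\nu$ are nonzero and homogeneous of weight $1$, while $\gamma$ and $\mu$ have weight $2$. For $d\notin\{a,b,c\}$, the polynomials $[ad]$ and $[abd]$ have weight $1$, and $[bd]=G[bd]$ has weight $0$. We use two standard facts: a factor of a nonzero homogeneous polynomial is homogeneous, and a homogeneous factor of a polynomial divides each of its homogeneous parts.

\medskip\noindent
\textbf{(D) It is a contact between $a$ and $b$, with variable $t$.}
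Since $N$ is triangle-free, $\{a,b\}$ is not a cherry of $N^-$. Let $R^-$ be its matrix there. At $t=0$ we have $R=x_a^2x_b^2R^-$. In any network $R_{cd}-R_{dc}=[ab]([ad][bc]-[ac][bd])$, and here this gives
\begin{equation}\label{eq:D}
R_{cd}-R_{dc}=[ab]\,x_ax_b(1-t)\bigl(G[ad]G[bc]-G[ac]G[bd]\bigr).
\end{equation}

\begin{lemma}\label{lem:noncherry}
Suppose that $\{a,b\}$ is not a cherry. Then $R$ is neither symmetric nor antisymmetric. Moreover, there are leaves $c,d$ such that, for all admissible parameters, with positive probability $a,c$ lie in one cluster and $b,d$ lie in another.
\end{lemma}
\begin{proof}
There is nothing to prove for a tripod. In cases (A) and (D), both claims pass from $N^-$ to $N$. For the first, use $R=MR^-M^{\mathsf T}$ or set $t=0$. For the second, let the new pendant edges be intact and let there be no borrowing at the last event.

In cases (B) and (C), choose a fourth leaf $d$. In case (B), $R_{cd}\pm R_{dc}$ is $x_a^2x_cG[wb]$ times a polynomial that equals $-G[bd]$ at $y=0$. In case (C), its part of weight $1$ is $-t[ab][bd]$. So it is nonzero in both cases. For the second claim, let borrowing occur at the last event if that event is a contact, and nowhere else. Let all edges be intact except those immediately above the last event.
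\end{proof}

\begin{lemma}\label{lem:cut}
Divide the leaves into two nonempty sides. No essential polynomial divides $[ac]$ for all pairs $a,c$ on opposite sides.
\end{lemma}
\begin{proof}
Suppose that $\varphi$ does. Then $N$ is not a tripod.

First let the two leaves of the last event be on the same side. If the event is a split, \eqref{eq:split} shows that $\varphi$ has the same property in $N^-$. If it is a contact, then $\varphi\ne1-t$, because $[ac]$ is positive at some points with $t=1$. Inverting \eqref{eq:contact} again shows that $\varphi$ has the same property in $N^-$. Both contradict the induction hypothesis.

Now let the two leaves $a,c$ of the last event be on opposite sides. For a split, $[ac]$ is a monomial. For a contact, a third leaf $d$ is opposite one of them, say $a$. Since $\varphi$ divides $[ad]$, it is homogeneous. So it divides the weight $0$ part of $[ac]$, which is the monomial $x_ax_ct$. In neither case is $\varphi$ essential.
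\end{proof}

\begin{lemma}\label{lem:tripod}
Suppose that the last event is a contact between $a$ and $c$ with variable $t$, and let $b$ be another leaf. If an essential polynomial $\varphi$ is free of $t$ and divides $[abc]^2-[ab][ac][bc]$, then it divides $G[ab]$ and $G[bc]$.
\end{lemma}
\begin{proof}
Use \eqref{eq:C} and work modulo $\varphi$. Then $[abc]^2=[ab][ac][bc]$ is an identity of polynomials in $t$ over an integral domain. The coefficient of $t^3$ gives $(1-\gamma)(\beta-\alpha)^2\equiv0$.

Suppose that $\beta\not\equiv\alpha$. Then $\gamma\equiv1$, so $[abc]^2\equiv[ab][bc]$. The polynomials $[ab]$ and $[bc]$ have degree exactly one in $t$, so they have a common root in the fraction field. Their difference is $(1-t)(\alpha-\beta)$, so this root is $t=1$, and $\nu\equiv0$. Hence $\varphi$ is homogeneous. Since it divides $1-\gamma$, it divides $1$, which is impossible.

So $\varphi$ divides $\beta-\alpha$, and it is again homogeneous. Now $\nu\equiv\alpha$, and the coefficient of $t^2$ gives $(\alpha-\mu)^2\equiv0$. As $\alpha$ and $\mu$ have different weights, $\varphi$ divides $\alpha$, and therefore also $\beta$.
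\end{proof}

\begin{lemma}\label{lem:main}
Suppose that $\{a,b\}$ is not a cherry. Let $\varphi$ be an essential polynomial that divides every $R_{cd}$ and does not divide $[ab]$. Then $a$ and $b$ are the leaves below a terminal contact $e$, and $\varphi=1-t_e$.
\end{lemma}
\begin{proof}
Since an essential polynomial exists, $N$ has a contact edge. So both $N$ and $N^-$ have at least four leaves.

\smallskip
\emph{Case (A).} Suppose first that the last event is a split, or is a contact with $\varphi\ne1-t$. Then $R=MR^-M^{\mathsf T}$ shows that $\varphi$ divides every entry of $R^-$. Some entry is nonzero by Lemma \ref{lem:noncherry}, so $\varphi$ involves only variables of $N^-$. The induction hypothesis gives a terminal contact of $N^-$ above $a$ and $b$, and this contact is also terminal in $N$.

It remains to exclude $\varphi=1-t$ for a last contact between leaves $c,c'$. In that case $R$ vanishes at $t=1$. So $z^{\mathsf T}R^-z=0$ for every vector $z$ with $(z_c,z_{c'})=(\bar\delta,\delta)$. We can write $R^-=DR^\circ D$, where $D$ is the diagonal matrix of the pendant variables in $N^-$ of the leaves other than $a,b$, and $R^\circ$ is free of these variables. As $D$ and $z$ vary, $Dz$ takes every value. So $R^\circ$ is antisymmetric, and hence so is $R^-$. This contradicts Lemma \ref{lem:noncherry}.

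\smallskip
\emph{Case (B) cannot occur.} Since $\varphi$ does not divide $G[wb]$, by \eqref{eq:B} it divides
\[
G[wbd]-G[bd]\qquad\text{and}\qquad G[wbd]-G[wb]G[wd]
\]
for all $d\notin\{a,b,c\}$. Suppose that $\varphi$ is free of $y$. Comparing coefficients of $y$ in the first expression shows that $\varphi$ divides $G[wbd]$ and $G[bd]$. By the second, it divides $G[wd]$. This contradicts Lemma \ref{lem:cut} for the side $\{a,b,c\}$.

So $\varphi$ involves $y$. It divides every $R^-_{dd'}$, and each of these is $y^2$ times a polynomial free of $y$. Hence $R^-=0$, and $\{w,b\}$ is a cherry of $N^-$ by Lemma \ref{lem:noncherry}. Then $G[wbd]-G[bd]=(y-1)G[bd]$. So $\varphi=y-1$, which is not essential.

\smallskip
\emph{Case (C) cannot occur.} If $\varphi$ were free of $t$, it would divide $\alpha$ and $\beta$ by Lemma \ref{lem:tripod}, and hence $[ab]$. So $\varphi$ involves $t$. Choose a fourth leaf $d$. At $t=1$ we have $R_{cd}=\nu([abd]-[bd])\neq0$, so $\varphi\ne1-t$.

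Since $\varphi$ divides $R_{cd}-R_{dc}$ and not $[ab]$, it divides
\[
W=[ad][bc]-[ac][bd]=-t\,G[bd]+W_2,
\]
where $W_2$ is homogeneous of weight $2$ and has degree at most $2$ in $t$. Let $\sigma$ be the automorphism that negates the two variables defining the weight. Then $\sigma W=W$.

If $\sigma\varphi$ is a scalar multiple of $\varphi$, then $\varphi$ divides
\[
R_{cc}-\sigma R_{cc}=4t(1-t)\mu\nu .
\]
As $\varphi$ involves $t$, it equals $t$ or $1-t$, and both have been excluded.

Otherwise $\varphi\cdot\sigma\varphi$ divides $W$. Comparing weights, $\varphi=\varphi_0+\varphi_1$ with $\varphi_i$ of weight $i$ and $\varphi_1\neq0$, and $W=h(\varphi_0^2-\varphi_1^2)$ with $h$ of weight $0$. From $h\varphi_0^2=-t\,G[bd]$ we see that $\varphi_0$ is free of $t$ and that $h$ has degree $1$ in $t$. From $h\varphi_1^2=-W_2$ we then see that $\varphi_1$ is free of $t$. So $\varphi$ is free of $t$, a contradiction.

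\smallskip
\emph{Case (D).} We must show that $\varphi=1-t$. If not, then by \eqref{eq:D} $\varphi$ divides $G[ad]G[bc]-G[ac]G[bd]$ for all $c,d$. One of these is nonzero, because $R^-$ is not symmetric. So $\varphi$ is free of $t$. Lemma \ref{lem:tripod}, applied to each $R_{cc}$, shows that $\varphi$ divides $G[ac]$ and $G[bc]$ for every $c\notin\{a,b\}$. It therefore divides all $[ac]$ and $[bc]$, contrary to Lemma \ref{lem:cut}.
\end{proof}

\subsection*{Proofs of the theorems}

We return to numerical parameters, with $t_e=\pi\kappa_e$. Let $\Phi(\pi)$ be the vector of all $[S]$ with $|S|\in\{2,3\}$. Call $(x,\kappa,\delta)$ \emph{good} if the following hold for $N$ and for every network obtained from it by repeatedly removing terminal events.
\begin{itemize}
\item[(G1)] If a pair that is not a cherry passes at a complex $\pi\ne0$, then it lies below a terminal contact $e$, and $\pi=1/\kappa_e$.
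\item[(G2)] If $a,b$ lie below a terminal contact $e$ and $c$ is another leaf, then $[ac]$ and $[bc]$ are nonzero at $1/\kappa_e$, and $G[ac]$ and $G[bc]$ have different leading terms in $\pi$.
\item[(G3)] The strengths are distinct, and if there is a contact edge then $d\Phi/d\pi\ne0$ at $\pi=0$.
\end{itemize}

\begin{lemma}\label{lem:good}
The good parameters form a semialgebraic set that is invariant under rescaling $\kappa$. For every $\delta$, almost every $(x,\kappa)$ is good.
\end{lemma}
\begin{proof}
The first sentence follows from the definition and the Tarski--Seidenberg theorem. Only finitely many networks and pairs are involved, so we may treat them one at a time. Fix $\delta$.

For (G1), the common zero set of the $R_{cd}$ in complex $(x,t)$-space is a proper subvariety by Lemma \ref{lem:noncherry}. It is the union of the hypersurfaces $\varphi=0$, for the common irreducible factors $\varphi$, and a variety $Z$ of codimension at least two. The points $(x,\kappa)$ with $(x,\pi\kappa)\in Z$ for some $\pi\neq0$ lie in a variety of codimension at least one. A factor that is not essential is either some $t_e$ or a polynomial in $x$ alone. For generic $(x,\kappa)$ it vanishes at no point $(x,\pi\kappa)$ with $\pi\ne0$. On a factor dividing $[ab]$, the pair does not pass. Lemma \ref{lem:main} accounts for all remaining factors.

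For (G2), $[ac]$ and $[bc]$ remain nonzero polynomials when $t_e=1$, and we evaluate them at the generic values $t_f=\kappa_f/\kappa_e$. The leading terms differ generically because $G[ac]$ is proportional to the pendant variable of $a$ in $N^-$, while $G[bc]$ is free of it.

For (G3), take a contact edge $e$ and leaves $a,c$ descending from its two endpoints in the genetic tree. Borrowing on $e$ alone, in either direction, strictly shortens the path from $a$ to $c$. The derivative of $[ac]$ at $\pi=0$ is therefore a linear form in $\kappa$ in which $\kappa_e$ has a positive coefficient.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:peel}]
The $K+1$ classes determine $\Phi$ by interpolation. Suppose that the parameters are good.

A pair with $R$ identically zero passes at all but finitely many $\pi$, because $[ab]>0$ at $\pi=0$. So it is a cherry, by (G1). If there is no cherry, the last event is a contact, and Lemma \ref{lem:pass} supplies a passing pair. By (G1), any passing pair that the algorithm finds lies below a terminal contact of strength $1/\pi^*$. Lemma \ref{lem:pass} and (G2) show that $x_a$ and $x_b$ are computed correctly. For a contact, put $X=G[bc]-G[ac]$. Then
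\[
[ac]/x_a=G[ac]+\delta\kappa\pi X,\qquad [bc]/x_b=G[bc]-\bar\delta\kappa\pi X .
\]
By (G2), $\pi X$ has larger degree than $G[ac]$ and $G[bc]$, so $\delta$ is also correct. Undoing the event gives the polynomials of $N^-$, whose parameters are good. Correctness follows by induction.

To find $\pi^*$ for a pair, take the squarefree part of the greatest common divisor of the $R_{cd}$, and remove the factors that it shares with $\pi[ab]$. By (G1), what remains has degree at most one. There are $n-3+k$ rounds, and each handles $O(n^4)$ polynomials of degree at most $3k$. So the number of operations is polynomial.

For the last assertion, let $\tilde N$ be one of the finitely many networks with at most $k$ contact edges. If it gives the same probabilities, then it gives the same polynomials. If its parameters are good, the algorithm shows that it equals $N$, with the same parameters. The parameters on $\tilde N$ that are not good form a semialgebraic set whose dimension is less than the number of parameters of $N$. Each of them gives the same polynomials as at most one good parameter vector on $N$. The vectors on $N$ that are matched in this way therefore form a null set.
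\end{proof}

For Theorem \ref{thm:unknown} we need to know that the curve traced by $\Phi$ suffices, without its parametrization.

\begin{lemma}\label{lem:curve}
Let $N$ have $k\ge1$ contact edges. The following holds for $(x,\kappa,\delta)$ outside a semialgebraic null set. Let $\tilde N$ have at most $k$ contact edges and any parameters $(\tilde x,\tilde\kappa,\tilde\delta)$. If $\Phi(\pi)\in\tilde\Phi(\mathbb R)$ for infinitely many real $\pi$, then $\tilde N=N$, $\tilde x=x$, $\tilde\delta=\delta$, and $\tilde\kappa$ is proportional to $\kappa$.
\end{lemma}
\begin{proof}
Let the parameters on $N$ be good. We claim that $0$ is the only complex $\pi$ at which $\Phi(\pi)$ is the vector of sharing probabilities of a binary tree with positive edge lengths. Suppose that $\pi\ne0$ is another. The tree has at least four leaves, so it has two disjoint cherries, and both pass at $\pi$. By (G1) and the distinctness of the strengths, one of them is a cherry of $N$. By Lemma \ref{lem:pass} its pendant edges have the same values of $x$ in the tree and in $N$. Removing it from both gives the same situation with one leaf fewer. The smaller network still has a contact edge, and hence at least four leaves. This cannot continue indefinitely, which proves the claim.

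By the polynomial form of L\"uroth's theorem, $\Phi=\Psi\circ u$, where $u$ is a polynomial and $\Psi$ is a polynomial map that is birational onto its image. By the claim and (G3), the equation $u(\pi)=u(0)$ has only the root $0$, and this root is simple. So $u$ has degree one, and $\Phi$ is birational onto its image.

Under the hypothesis of the lemma, $\Phi(\mathbb C)$ and $\tilde\Phi(\mathbb C)$ are irreducible curves with infinitely many common points, so they coincide. In particular $\tilde N$ has a contact edge. Suppose that its parameters are good. Then $\tilde\Phi$ is also birational, so $\tilde\Phi=\Phi\circ\psi$ for a M\"obius transformation $\psi$. This fixes $\infty$, because both maps are polynomial. It fixes $0$ by the claim, because $\tilde\Phi(0)$ comes from a tree. So $\tilde\Phi(\pi)=\Phi(\lambda\pi)$ for some $\lambda\neq0$. On this input {\em Peel-Network} returns $N$ with $(x,\lambda\kappa,\delta)$, and it also returns $\tilde N$ with $(\tilde x,\tilde\kappa,\tilde\delta)$. This is the desired conclusion.

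Finally, normalize the strengths to have sum one on both networks. By what we have just proved, each parameter vector on $\tilde N$ that is not good shares its curve with at most one good vector on $N$. As in the proof of Theorem \ref{thm:peel}, the vectors matched in this way form a semialgebraic null set.
\end{proof}

The next proof uses Wilkie's theorem that the real field with exponentiation is o-minimal \cite{wilkie}. Sets definable in this structure have the following properties \cite{vdd}. Each has a dimension, and those of dimension zero are finite. A definable subset of $\mathbb R^m$ either contains a box or has dimension less than $m$ and measure zero. Definable maps do not increase dimension, and the dimensions of base and fiber add when the fiber dimension is constant. The frontier $\overline A\setminus A$ of a nonempty definable set $A$ has smaller dimension than $A$. The count in Step 3 follows the idea of Sontag's bound on the number of experiments needed to identify a differential equation \cite{sontag}.

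\begin{proof}[\bf Proof of Theorem \ref{thm:unknown}]
Write $\Phi(\pi,r)$ for the vector of sharing probabilities at $x=e^{-r\ell}$. For generic $\theta$ the lengths are linearly independent over $\mathbb Q$. For any nonzero polynomial $f$, the function $f(e^{-r\ell})$ is then a nonzero exponential sum in $r$, and has finitely many real zeros. For generic $(\kappa,\delta)$, the vectors $x$ that are not good, or are exceptional in Lemma \ref{lem:curve}, lie in a hypersurface. So $e^{-r\ell}$ avoids them for all but finitely many $r$. Fix such a $\theta$, and let $\tilde N$ have at most $k$ contact edges and parameters $\tilde\theta$. We study the equation
\begin{equation}\label{eq:match}
\Phi(\pi,r)=\tilde\Phi(\tilde\pi,\tilde r)
\end{equation}
at admissible values.

\smallskip
\emph{Step 1: for each $\tilde r$, only finitely many $r$ occur in solutions of \eqref{eq:match}.}
Let $E$ be the number of tree edges of $N$. Keep $\kappa$ and $\delta$ fixed. Consider the vectors $x\in\mathbb R^E$ for which there are $\pi,\tilde\pi$ such that the sharing probabilities of $N$ at $(x,\pi)$ are nonzero and equal to $\tilde\Phi(\tilde\pi,\tilde r)$. Given $\pi$, $\tilde\pi$ and the coordinates of $x$ on the non-pendant edges, the equations for pairs prescribe a nonzero value for every product $x_ax_b$ of pendant coordinates. This leaves at most two choices for the pendant coordinates. So these vectors form a semialgebraic set of dimension at most $E-n+2<E$. The set lies in a hypersurface, which $e^{-r\ell}$ meets for only finitely many $r$.

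\smallskip
\emph{Step 2: let $\Omega(\tilde\theta)$ be the set of $(\pi,r)$ that occur in solutions of \eqref{eq:match}. If it has dimension two, then $\tilde N=N$ and $\tilde\theta$ is equivalent to $\theta$.}
By Step 1, the pairs $(r,\tilde r)$ that occur in solutions form a set of dimension at most one. So all but finitely many $r$ occur with only finitely many $\tilde r$. The set $\Omega(\tilde\theta)$ contains a box $I\times J$. Choose $r\in J$ that occurs with finitely many $\tilde r$ and to which Lemma \ref{lem:curve} applies. One value of $\tilde r$ then serves for infinitely many $\pi\in I$. The lemma gives $\tilde N=N$, $\tilde r\tilde\ell=r\ell$, $\tilde\delta=\delta$, and $\tilde\kappa$ proportional to $\kappa$.

\smallskip
\emph{Step 3: identifiability.}
Consider the tuples $(\tilde\theta,z_1,\dots,z_L)$ in which the conclusion of Step 2 fails for $\tilde\theta$, and every $z_j$ lies in $\Omega(\tilde\theta)$. They form a definable set of dimension at most $(2n-3+4k)+L<2L$. Its projection to $(z_1,\dots,z_L)$ is therefore null. There are finitely many choices of $\tilde N$, and Fubini's theorem gives the first assertion.

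\smallskip
\emph{Step 4: consistency.}
Let $\mathcal M(\tilde N)$ be the set of $L$-tuples of vectors of sharing probabilities that $\tilde N$ can produce, and let $P$ be the true tuple. Normalize the lengths and the strengths each to have sum one. Let $D$ be the number of remaining parameters for $N$, including those of the classes. If $\tilde N$ has at most $k$ contact edges, then $\dim\mathcal M(\tilde N)\le D$, so the frontier of $\mathcal M(\tilde N)$ has dimension less than $D$.

A generic parameter point for $N$ is isolated among those giving the same tuple. Indeed, Step 3 fixes $\theta$, Step 1 leaves finitely many choices for each rate, and $\Phi(\cdot,r_j)$ is a nonconstant polynomial map. The parametrization is finite-to-one on the definable set of such isolated points. Hence a generic $P$ lies in none of the frontiers. Together with Step 3, this shows that $P$ has positive distance from $\mathcal M(\tilde N)$ for every $\tilde N\ne N$ with at most $k$ contact edges.

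Given $m$ characters in each class, the empirical tuple $\hat P$ is within $O(m^{-1/2})$ of $P$ in probability. Return a network with the fewest contact edges among those for which $\mathcal M$ is within $m^{-1/3}$ of $\hat P$. With probability tending to one, $N$ qualifies and no other network with at most $k$ contact edges does.
\end{proof}

For Theorem \ref{thm:hidden} we use the following case of Kruskal's theorem \cite{kruskal}, in the manner of Allman, Matias, and Rhodes \cite{amr}. Suppose that $u_1,\dots,u_L$ are linearly independent, $v_1,\dots,v_L$ are linearly independent, and any two of $z_1,\dots,z_L$ are linearly independent. Then every expression of $\sum_j u_j\otimes v_j\otimes z_j$ as a sum of at most $L$ tensors of rank one consists of these same terms.

\begin{proof}[\bf Proof of Theorem \ref{thm:hidden}]
The character distribution determines $\eta$. It also determines the distribution of the partition of the leaves into clusters: the probability of observing a given partition with $h$ blocks and no homoplastic state is $\eta^h$ times the probability of that cluster partition.

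Suppose that $\tilde N$, with some parameters and at most $L$ atoms, gives the same distribution. If $\{a,b\}$ is a cherry of $N$, it is impossible for $a,c$ to lie in one cluster and $b,d$ in another. By Lemma \ref{lem:noncherry}, $\{a,b\}$ is also a cherry of $\tilde N$.

Call a cherry \emph{intact} if its leaves lie in one cluster, that is, if both of its edges are intact. In either network, conditionally on the atom, these events are independent. For a set $I$ of cherries let $c(I)$ be the total length of their edges in $N$. Generically the numbers $c(I)$ are distinct, and so are the rates $r_j$. A square matrix $(e^{-r_jc_i})$ with distinct $r_j$ and distinct $c_i$ is nonsingular. Put $m=\lceil\log_2L\rceil$. It follows that, for any set $J$ of $m$ cherries, the $L$ vectors $(e^{-r_jc(I)})_{I\subseteq J}$ are linearly independent.

Divide the cherries of $N$ into sets $J_1,J_2$ of size $m$ and a nonempty remainder $J_3$. Let $w_j>0$ be the weights of the atoms. For $I_i\subseteq J_i$, the probability that all cherries in $I_1\cup I_2\cup I_3$ are intact is
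\[
\sum_{j=1}^L w_j\,e^{-r_jc(I_1)}e^{-r_jc(I_2)}e^{-r_jc(I_3)}.
\]
This array satisfies the hypotheses of Kruskal's theorem, and $\tilde N$ gives a second decomposition of it with at most $L$ terms. So, after relabelling, the two models have the same weights, and the same conditional probability for each cherry to be intact.

Now let $S$ be a pair or triple of leaves. At least $2m-2\ge m$ cherries are disjoint from $S$; let $J$ consist of $m$ of them. Whether $S$ lies in one cluster does not depend on their edges. For $I\subseteq J$, the probability that $S$ lies in one cluster and all cherries in $I$ are intact is therefore $\sum_jw_j[S]_j\,e^{-r_jc(I)}$, where $[S]_j$ is the sharing probability for atom $j$. The same formula holds for $\tilde N$ with its own sharing probabilities. By linear independence, the two models have the same $[S]_j$ for every $j$. Theorem \ref{thm:unknown} completes the proof.
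\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:negative}]
Use the coordinates $x$, $p=\delta\kappa$ and $q=\bar\delta\kappa$. Let $F_N$ send the parameters of $N$ to the $L$ distributions of the cluster partition. This is a polynomial map, and the complex Zariski closure $V(N)$ of its image is irreducible.

We first show how to imitate a network $N$ on an arbitrary genetic tree $T$. Name the languages in the construction of $N$ so that one daughter at each split keeps the name of its parent, and the final names are the leaf labels. Build a network $N[T,m]$ in three stages.
\begin{enumerate}
\item Construct $T$ by splits.
\item For each cherry of $T$, add a contact between one of its leaves and a leaf outside it. This creates no triangle and leaves no cherry, so later contacts create no triangle either.
\item Replay the events of $N$. A contact becomes a contact between the leaves with the same names. A split in which $a$ gives rise to a new language $b$ becomes a run of $m$ contacts between $a$ and $b$.
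\end{enumerate}
The parameters of $N$ have natural places in $N[T,m]$. The edges of its tripod correspond to the pendant edges of the three initial names at the start of stage 3. The edges created by an event correspond to those created by the last contact replacing it. Call all other parameters auxiliary.

Set every auxiliary $x$ to $1$, and set $p=q=0$ in stage 2. In each run let only $b$ borrow, with parameters $p_1,\dots,p_m$. Then all languages enter stage 3 from a single cluster, and in class $j$ a run copies the state of $a$ to $b$ with probability
\[
1-\prod_{i=1}^m(1-\pi_jp_i).
\]
When this quantity is $1$, the run acts exactly as the split does. If $m\ge L$, we can arrange this for all classes at once by the formal choice $p_i=1/\pi_i$ for $i\le L$. Hence $V(N)\subseteq V(N[T,m])$.

Choose $N_0$ with genetic tree $T_0$ so that $\dim V(N_0)$ is as large as possible. Put $N_1=N_0[T_1,m]$ with $m\ge L$. Then
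\[
V(N_0)\subseteq V(N_1)\subseteq V(N_1[T_0,m]).
\]
By maximality and irreducibility, all three are the same variety $V$.

Choose admissible parameters $\theta_0$ on $N_0$ at which $F_{N_0}$ has rank $\dim V$ and its value is a smooth point of $V$. Near this value the real locus $V_{\mathbb R}$ is a manifold of dimension $\dim V$, and $F_{N_0}$ is a submersion onto a neighborhood in it.

On $N_1$, take all $p_i=1/2$, and take the other auxiliary parameters admissible and sufficiently close, depending on $m$, to the values used above. Since $(1-\pi_j/2)^m\to0$, the map $F_{N_1}$, viewed as a polynomial in the parameters of $N_0$, converges coefficientwise to $F_{N_0}$ as $m\to\infty$. Its values lie in $V_{\mathbb R}$. For large $m$ it is therefore a submersion to $V_{\mathbb R}$ at $\theta_0$, with value in the neighborhood just described. So the images of the admissible parameters of $N_0$ and $N_1$ contain a common nonempty relatively open subset of $V_{\mathbb R}$. Its preimages are the required sets $U_0$ and $U_1$.
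\end{proof}

\end{document}
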